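# A CONVERSE ABAM THEOREM: HEBBIAN STABILITY OR UNIVERSAL DYNAMICS IN FEEDBACK NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order local learning law changes a synaptic weight $m$ at a rate $f(u,v,m)$, where $u$ and $v$ are the signals of the two adjacent neurons. We determine which smooth laws keep every adaptive bidirectional associative memory (ABAM) globally stable, in the sense that bounded trajectories approach the set of equilibria. The neurons have Cohen-Grossberg dynamics and strictly increasing signals with range $(0,1)$. The stable laws are exactly the *sign-Hebbian* laws: at each weight, potentiation occurs only at larger products $uv$ than depression. Every other law makes some two-neuron network oscillate. If such a law is also *forgetful*, meaning that $\partial f/\partial m<0$ wherever $f=0$, then it is dynamically universal. Networks in which every synapse obeys the law approximate any flow on any closed manifold, up to a torus factor, on a robust invariant manifold that may be of saddle type. If the other synapses may be frozen, forgetfulness is not needed. One synapse that is not sign-Hebbian then lets an additive logistic circuit approximate any diffeomorphism of a closed manifold as the return map of an attractor. The competitive, Oja, covariance, and anti-Hebbian laws all lie on the universal side. In particular, no finite steepness of the signal functions guarantees global stability of competitive learning.

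## I. Which Learning Laws Are Globally Stable?

Learning and recall run together in a feedback network. The neurons move the synapses while the synapses move the neurons. Kosko's ABAM Theorem [14,15] shows that this motion dies out when the synapses obey the signal Hebb law. It extends the fixed-weight theorems of Cohen and Grossberg [3] and Hopfield [12].

The report [15] goes further. It asserts the same stability for competitive learning with steep signal functions, and offers its Lyapunov argument as a test for other first-order laws. Its account of robustness to noise rests on that argument. The competitive step is exact for zero-one thresholds but only approximate for sigmoids.

Which laws can safely be placed in a feedback loop? The failure of one Lyapunov function does not decide this, since another might work. It also does not say how much can go wrong. We answer both questions with three theorems.

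The *Converse ABAM Theorem* gives a necessary and sufficient condition, which involves only the sign of the law. The *ABAM Universality Theorem* shows that a forgetful law that violates the condition, however slightly, supports arbitrary dynamics on invariant manifolds of fully adaptive networks. The *One-Synapse Theorem* produces arbitrary dynamics on attracting manifolds, in ordinary additive circuits with a single learning synapse. So unsupervised learning in a reciprocal network can produce structurally stable chaos.

The earlier results known to us give sufficient conditions or treat particular laws. Dong and Hopfield [4] and Galtier, Faugeras, and Bressloff [7] give energy functions for Hebbian networks. Centorrino, Bullo, and Russo [1] and Kozachkov and Slotine [16] give contraction conditions. Gong, Chen, and Ching [8] study how anti-Hebbian learning alters attractor landscapes. Clark and Abbott [2] give a mean-field theory of chaos in plastic networks with random fixed couplings. We know of no earlier classification of the stable laws.

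Several ideas below come from elsewhere. The sufficiency proof is Kosko's, with his quadratic synaptic term replaced by a storage function in the sense of Willems [24]. The necessity statement resembles the converse passivity theorems of control theory [13]. Those theorems may use any passive system as the destabilizing environment, whereas we may use only neurons. Realization of dynamics on center manifolds follows Poláčik [20]. Networks with freely chosen *asymmetric* weights are known to be universal [6,22]. Here all weights are reciprocal, and in the Universality Theorem none can be chosen, since all are learned. The use of Nash embedding in Section VI follows Tao [21], and the elimination of fast hidden neurons follows Krotov and Hopfield [17].

Our results are deterministic. They do not cover laws that use signal velocities or hidden synaptic variables.

## II. ABAM Models with General Learning Laws

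An ABAM has a field $F_X$ of $n$ neurons and a field $F_Y$ of $p$ neurons:

$$\dot x_i=-a_i(x_i)\Big[b_i(x_i)-\sum_j S_j(y_j)m_{ij}\Big],\qquad \dot y_j=-a_j(y_j)\Big[b_j(y_j)-\sum_i S_i(x_i)m_{ij}\Big]. \tag{1}$$

As in [15], the index $i$ or $j$ tells which field a function belongs to. All functions are smooth, meaning $C^\infty$. The amplifications $a$ are positive. Each signal function maps $\mathbb R$ onto $(0,1)$ with $S'>0$. The main example is the logistic function $(1+e^{-cx})^{-1}$ with gain $c>0$.

We take the signals $u_i=S_i(x_i)$ and $v_j=S_j(y_j)$ as coordinates. A *learning law* is a smooth function $f$ on $(0,1)^2\times\mathbb R$. The ABAM with law $f$ is

$$\dot u_i=\alpha_i(u_i)\Big[\sum_j m_{ij}v_j-\beta_i(u_i)\Big], \tag{2}$$

$$\dot v_j=\alpha_j(v_j)\Big[\sum_i m_{ij}u_i-\beta_j(v_j)\Big], \tag{3}$$

$$\dot m_{ij}=f(u_i,v_j,m_{ij}). \tag{4}$$

Here $\alpha=(S'a)\circ S^{-1}$ and $\beta=b\circ S^{-1}$. Every smooth $\alpha>0$ and every smooth $\beta$ arise in this way, whichever signal functions are fixed in advance.

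We call a network *globally stable* if every limit point of every bounded forward trajectory of (1) and (4) is an equilibrium. If the equilibria are isolated, this means that bounded trajectories converge.

A law is **sign-Hebbian** if, for all $m,u,v,u',v'$,

$$f(u,v,m)>0>f(u',v',m)\quad\text{implies}\quad uv>u'v'. \tag{5}$$

A law is **forgetful** if $f_m<0$ wherever $f=0$. Subscripts $u,v,m$ on $f$ denote partial derivatives. All the laws in the following table are forgetful.

| Law | $f(u,v,m)$ | Sign-Hebbian? |
|---|---|---|
| Signal Hebb | $uv-m$ | yes |
| Saturating Hebb | $uv(1-m)-m$ | yes |
| Gated Hebb | $v(uv-m)$ | yes |
| Competitive | $v(u-m)$ | no |
| Oja [19] | $v(u-vm)$ | no |
| Anti-Hebb | $-uv-m$ | no |
| Covariance | $(u-\frac12)(v-\frac12)-m$ | no |

To check the last four, take $(u',v')=(0.25,0.9)$. For the competitive and Oja laws take $(u,v)=(0.75,0.1)$ and $m=0.5$. For the anti-Hebb law keep these points and take $m=-0.1$. For the covariance law take $(u,v)=(0.1,0.1)$ and $m=0$.

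## III. The Converse ABAM Theorem

**Converse ABAM Theorem.** *For a smooth learning law $f$ the following are equivalent.*

*(a) The law is sign-Hebbian.*

*(b) Every ABAM (2)-(4) is globally stable.*

*(c) No ABAM (2)-(4) with $n=p=1$ has a nonconstant periodic trajectory.*

*Global stability also holds if each synapse has its own sign-Hebbian law. This includes frozen synapses, for which $f=0$.*

We first need to know which periodic inputs and outputs a single neuron can have.

Let $s$ and $h$ be smooth functions on a circle. Suppose that $s$ takes values in $(0,1)$ and has exactly two critical points, both nondegenerate. Let $\sigma$ be the reflection of the circle that exchanges points with equal values of $s$. It is smooth by the Morse lemma. Put

$$q=\frac{h-h\circ\sigma}{\dot s-(\dot s)\circ\sigma}. \tag{6}$$

The denominator has the sign of $\dot s$ and has simple zeros at the two critical points. The numerator vanishes there too. So $q$ is smooth. We say that $s$ *lags* $h$ if $q>0$ everywhere.

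Lagging is unaffected by an orientation-preserving change of time. It is unaffected if $h$ is replaced by $(h-H(s))/\delta$, where $H$ is smooth and $\delta>0$. It is an open condition in smooth families, because $\sigma$ and $q$ vary smoothly.

**Lemma.** *If $s$ lags $h$, then $\dot s=\alpha(s)[h-\beta(s)]$ for some smooth functions $\alpha>0$ and $\beta$ on $(0,1)$.*

**Proof.** By (6), both $q$ and $h-q\dot s$ are invariant under $\sigma$. So they are functions of $s$. These functions are smooth up to the extreme values of $s$, because a smooth even function of $t$ is a smooth function of $t^2$ [23]. Call them $1/\alpha$ and $\beta$, and extend them to $(0,1)$. Q. E. D.

**Proof of the theorem.** Assume (a). Define the threshold

$$\theta(m)=\sup\big(\{0\}\cup\{uv: f(u,v,m)<0\}\big).$$

It is bounded and lower semicontinuous. The sets where $f>0$ and $f<0$ are open, and $uv$ has no local extremum. With (5), this gives

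$$[uv-\theta(m)]\,f(u,v,m)>0\quad\text{whenever } f(u,v,m)\ne0. \tag{7}$$

Consider the continuous function

$$L=-\sum_{i,j}m_{ij}u_iv_j+\sum_i\int_{1/2}^{u_i}\beta_i+\sum_j\int_{1/2}^{v_j}\beta_j+\sum_{i,j}\int_0^{m_{ij}}\theta .$$

Substitution along a $C^1$ path is valid for bounded Borel integrands. So along trajectories

$$L(t_1)-L(t_0)=-\int_{t_0}^{t_1}\Big\{\sum_i\frac{\dot u_i^2}{\alpha_i}+\sum_j\frac{\dot v_j^2}{\alpha_j}+\sum_{i,j}[u_iv_j-\theta(m_{ij})]\dot m_{ij}\Big\}dt. \tag{8}$$

By (7), $L$ strictly decreases on every nonconstant trajectory. The limit set of a bounded trajectory is invariant, and $L$ is constant on it. So it consists of equilibria. The same proof works with a separate threshold for each synapse. This proves (b) and the last assertion. Clearly (b) implies (c).

Now suppose that (a) fails. By openness there are $m_0\ne0$ and points $P=(u_P,v_P)$ and $Q=(u_Q,v_Q)$ such that $f(P,m_0)>0>f(Q,m_0)$ and

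$$\lambda=\log(u_Q/u_P)\ne0,\qquad \kappa=\log(v_Q/v_P)\ne0,\qquad \lambda+\kappa>0. \tag{9}$$

Travel from $P$ to $Q$ and back along

$$u=u_Pe^{\lambda(1-\cos\varphi)/2},\qquad v^0=v_Pe^{\kappa(1-\cos\varphi)/2},\qquad \varphi\in\mathbb R/2\pi\mathbb Z .$$

The function $f_0(\varphi)=f(u,v^0,m_0)$ is even, and $f_0(0)>0>f_0(\pi)$. Choose a smooth even periodic $w>0$ such that

$$\mu(\varphi)=\int_0^\varphi wf_0$$

is positive on $(0,\pi)$ and zero at $\pi$. To get $w$, add to the constant $1$ a large bump at $0$ and then a balancing bump at $\pi$. Then $\mu$ is odd and periodic, and $\mu/\sin\varphi$ is smooth and positive.

Open the path into a thin loop. For small $\delta$ and $\nu$, put

$$v=v^0\exp\Big(\delta\,\frac{\kappa-\lambda}{2\lambda m_0}\,\mu\Big),\qquad \frac{dm}{d\varphi}=\delta\,(w+\nu f_0)\,f(u,v,m),\qquad m(0)=m_0 .$$

The quotient $[m(2\pi)-m_0]/\delta$ is smooth in $(\delta,\nu)$. At $\delta=0$ it equals $\nu\int_0^{2\pi}f_0^2$. The implicit function theorem gives a smooth $\nu(\delta)$, with $\nu(0)=0$, for which $m$ is periodic. Then $m=m_0+\delta\mu+O(\delta^2)$, with all derivatives in $\varphi$. For small $\delta>0$ define time by $dt=\delta(w+\nu f_0)\,d\varphi$. Now (4) holds exactly.

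It remains to show that $u$ lags $mv$ and that $v$ lags $mu$. As $\delta\to0$,

$$\frac{mv-m_0v_P(u/u_P)^{\kappa/\lambda}}{\delta}\to\frac{\lambda+\kappa}{2\lambda}\,v^0\mu,\qquad \frac{mu-m_0u_P(v/v_P)^{\lambda/\kappa}}{\delta}\to\frac{\lambda+\kappa}{2\kappa}\,u\mu .$$

Both families are smooth through $\delta=0$. There the reflection is $\varphi\mapsto-\varphi$, and the two quotients (6), computed in the variable $\varphi$, are

$$\frac{(\lambda+\kappa)\,v^0\mu}{\lambda^2\,u\sin\varphi}>0,\qquad \frac{(\lambda+\kappa)\,u\mu}{\kappa^2\,v^0\sin\varphi}>0 .$$

So both lagging conditions hold for small $\delta>0$. The Lemma supplies two neurons for which $(u,v,m)$ solves (2)-(4). Thus (c) fails. Q. E. D.

We record two properties of this cycle for Section VI. Equations (2) and (3) give

$$\oint m\,d(uv)=\oint\Big(\frac{\dot u^2}{\alpha_i}+\frac{\dot v^2}{\alpha_j}\Big)dt>0. \tag{10}$$

So the synapse does net work on its neurons. Also, for small $\delta$, both $m$ and $uv$ have positive derivatives on an arc just after $\varphi=0$.

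The theorem gives a competitive oscillator for every choice of signal functions, however steep. Its functions $a$ and $b$ depend on that choice. The next example keeps everything fixed except the gain. It has two additive neurons joined by a competitive synapse, in parallel with a frozen reciprocal synapse of weight $-1$.

**Steep-Signal Proposition.** *Let $S(x)=(1+e^{-x})^{-1}$, $u=S(x)$, and $v=S(cy)$. For every sufficiently large $c$, all forward trajectories of*

$$\dot x=-x+(m-1)v+1,\qquad \dot y=-y+(m-1)u+0.21,\qquad \dot m=v(u-m) \tag{11}$$

*are bounded, and almost none converge.*

**Proof.** The weight stays in any interval that contains $[0,1]$ and $m(0)$. So $x$ and $y$ are bounded too.

At an equilibrium $m=u$ and $x=1-[1-S(x)]v$. For $v\in[0,1]$ this equation has one solution $x(v)$, which is positive and strictly decreasing. Hence $u>\frac12$, and $y(v)=0.21-u(1-u)$ is strictly decreasing. It vanishes when $u=0.7$, which happens at

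$$v_*=[1-\log(7/3)]/0.3\in(0,1).$$

The remaining condition is $y(v)=S^{-1}(v)/c$. So there is exactly one equilibrium, and its value of $v$ tends to $v_*$ as $c\to\infty$.

Write its Jacobian in the coordinates $(x,\sqrt c\,y,m)$ and divide by $\sqrt c$. The limit is

$$\begin{pmatrix}0&-0.3\,v_*(1-v_*)&0\\-0.063&0&0.7\\0&0&0\end{pmatrix},$$

which has a positive eigenvalue. So for large $c$ the equilibrium has an unstable direction. By the center-stable manifold theorem, the points that converge to it form a null set. Q. E. D.

There is a simple repair. The gated Hebb law $v(uv-m)$ equals the competitive law at $v=0$ and $v=1$. It is globally stable at every gain.

## IV. Three Persistence Principles

The next two theorems construct compact *normally hyperbolic* invariant manifolds without boundary. The linearized dynamics contracts or expands the directions normal to such a manifold more strongly than any tangent direction. The manifold is *attracting* if all normal directions contract. We use three standard facts.

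**P1 (Perturbation** [11, Theorem 4.1]**).** Let a flow or diffeomorphism have a compact normally hyperbolic $C^1$ manifold. Every $C^1$-close system has a $C^1$-close normally hyperbolic manifold that carries $C^1$-close dynamics. The new manifold contains every invariant set that lies in a fixed neighborhood. It is attracting if the old one is.

**P2 (Fast variables** [5]**).** Consider a smooth system $\dot Z=\Lambda F_0(Z)+F_1(Z)$. Suppose that $F_0$ vanishes on a submanifold $\mathcal S$, and that along $\mathcal S$ the matrix $DF_0$ has $\operatorname{codim}\mathcal S$ eigenvalues with negative real parts. The *reduced field* is the projection of $F_1$ onto $T\mathcal S$ along the range of $DF_0$. If the reduced field has a compact attracting normally hyperbolic manifold, so does the full system for large $\Lambda$. The manifolds and their flows converge in $C^1$ as $\Lambda\to\infty$. This is Fenichel's slow-manifold theorem followed by P1.

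**P3 (Averaging).** Let $\mathcal A$ be a real matrix whose imaginary eigenvalues are simple and are integer multiples of $\mathrm i=\sqrt{-1}$. Let $P_c$ be the spectral projection onto its center space. For a smooth field $F$, define on that space

$$\bar F(z)=\frac1{2\pi}\int_0^{2\pi}e^{-t\mathcal A}P_cF(e^{t\mathcal A}z)\,dt .$$

Suppose that $\bar F$ has a compact normally hyperbolic manifold. Then for large $T\in2\pi\mathbb N$ the system $\dot Z=\mathcal AZ+F(Z)/T$ has a $C^1$-close normally hyperbolic manifold. Its time-$T$ map there is $C^1$-close to the time-one map of $\bar F$.

To derive P3, cut off $F$ outside a large ball. The center manifold is then a graph over the center space, of size $O(1/T)$ in $C^2$. On it,

$$\dot z=\mathcal Az+P_cF(z)/T+O(T^{-2}).$$

Periodic averaging [9] in the rotating frame shows that the time-$T$ map converges in $C^1$ to the time-one map of $\bar F$. So P1 gives an invariant manifold for this map. Its images under the flow for short times are nearby invariant sets of the map, so they lie in it. Hence it is invariant under the flow. Rates inside the center manifold are $O(1/T)$, while rates transverse to it stay away from zero. So normal hyperbolicity holds in the full space.

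## V. The ABAM Universality Theorem

How much can go wrong when (5) fails? One might expect very little. Every synapse obeys the same law and forgets its initial value, so no wiring diagram can be stored in the weights. Yet the neurons alone give enough freedom.

**ABAM Universality Theorem.** *Let $f$ be smooth, forgetful, and not sign-Hebbian. Let $X^1$ be the time-one map of a smooth vector field $X$ on a closed manifold $N$, and let $\varepsilon>0$. Then there are an integer $K$, a time $T>0$, and an ABAM (2)-(4), all of whose $np$ synapses obey $f$, with the following property. It has a normally hyperbolic invariant manifold, $C^1$-diffeomorphic to $N\times\mathbb T^K$, on which its time-$T$ map is within $\varepsilon$ of $X^1\times\mathrm{id}$ in the $C^1$ distance.*

The torus $\mathbb T^K$ records the phases of $K$ carrier oscillations. Their amplitudes follow $X$. The main step is Step 4, which shows that the network can be tuned to oscillate freely at as many frequencies as we need.

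**Proof.**

*Step 1. Reduction to a linear network with nonlinear leaks.*

Since $f$ is forgetful, $f(u,v,\cdot)$ has at most one zero. So there is $\bar m(u,v)\in[-\infty,\infty]$ such that $f$ has the sign of $\bar m-m$. This function is continuous, and it is smooth where it is finite.

Take $P$ and $Q$ as in (9). Along the path $(u_Pe^{\lambda t},v_Pe^{\kappa t})$, $0\le t\le1$, the function $\bar m$ passes from above a nonzero number to below it. So at some point $(u_0,v_0)$ it has a finite nonzero value and a negative derivative along the path. Rename that value $m_0$. At $(u_0,v_0,m_0)$ put

$$A=u_0f_u,\qquad B=v_0f_v,\qquad \gamma=-f_m>0 .$$

The derivative along the path is $(\lambda A+\kappa B)/\gamma<0$. Since $\lambda+\kappa>0$, we cannot have $A=B\ge0$. After exchanging the two fields if necessary,

$$A<0\qquad\text{or}\qquad A>B\ge0. \tag{12}$$

Put $u_i=u_0(1+\delta\xi_i)$, $v_j=v_0(1+\delta\eta_j)$, and $m_{ij}=m_0+\delta\mu_{ij}$. Given constants $\tau>0$ and $d\in\mathbb R$ for each neuron, and polynomials $\phi_i$, choose

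$$\alpha_i=\frac{u_0}{pv_0\tau_i},\qquad \beta_i=pv_0\{m_0+\delta[d_i\xi_i-\phi_i(\xi_i)]\},$$

$$\alpha_j=\frac{v_0}{nu_0\tau_j},\qquad \beta_j=nu_0\{m_0+\delta d_j\eta_j\}.$$

As $\delta\to0$, the ABAM converges in $C^1$ on compact sets to

$$\begin{aligned}\tau_i\dot\xi_i&=-d_i\xi_i+\frac1p\sum_j(m_0\eta_j+\mu_{ij})+\phi_i(\xi_i),\\ \tau_j\dot\eta_j&=-d_j\eta_j+\frac1n\sum_i(m_0\xi_i+\mu_{ij}),\\ \dot\mu_{ij}&=A\xi_i+B\eta_j-\gamma\mu_{ij}.\end{aligned} \tag{13}$$

By P1 it suffices to prove the conclusion for (13). Let $\mathcal A$ be the matrix of (13) without the $\phi_i$.

Call $(\tau,d)$ the *type* of a neuron. For complex $s$ define

$$r=\frac1{s+\gamma},\qquad h_i=\tau_is+d_i-Ar,\qquad \tilde h_j=\tau_js+d_j-Br,$$

$$G=\frac1n\sum_i\frac1{h_i},\qquad H=\frac1p\sum_j\frac1{\tilde h_j},\qquad \rho=(m_0+Ar)(m_0+Br),\qquad \Delta=1-\rho GH .$$

A type is *admissible* for its field if its function $h$ or $\tilde h$ has no zero on the imaginary axis. Admissible types form an open set that contains all types off two lines.

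Replace $d/dt$ by $s$ in (13), treat the $\phi_i$ as given numbers, and eliminate the $\mu_{ij}$. With bars for field averages, we get

$$h_i\xi_i=(m_0+Br)\bar\eta+\phi_i,\qquad \tilde h_j\eta_j=(m_0+Ar)\bar\xi .$$

Hence $\det(s-\mathcal A)$ is a constant multiple of $(s+\gamma)^{np}\Delta\prod h_i\prod\tilde h_j$, and

$$\xi_i=\frac1{h_i}\Big[\phi_i+\frac{\rho H}{n\Delta}\sum_l\frac{\phi_l}{h_l}\Big]. \tag{14}$$

For admissible types, the imaginary eigenvalues of $\mathcal A$ are therefore the imaginary zeros of $\Delta$, with the same multiplicities.

*Step 2. A cubic system of oscillators that carries $X$.*

Embed $N$ in an orthant $(0,\infty)^{K_0}$. Extend $X$ to a tubular neighborhood, and add a strong contraction along the normal fibers. Then $N$ is normally hyperbolic and attracting. Write the extended field as $\dot q_k=q_kg_k$, for $k\le K_0$. By polynomial approximation and P1, we may take the $g_k$ to be polynomials, at the cost of an arbitrarily small error.

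Introduce further quantities $q_k=g_k$, for $K_0<k\le K$. Each new $g_k$ is to be an affine function of the earlier $q_l$ and $q_l^2$, and positive near $N$. The polynomials that can be written as affine functions of such a list form a vector space. This space is closed under squaring: add a large constant, append the result to the list, and append its square. So it contains every polynomial. We may therefore assume that $g_1,\dots,g_{K_0}$ are affine in $q_1,\dots,q_K$.

Now take complex variables $z_k$ and $z_k'$. In every $g_k$, replace $q_l$ by $|z_l|^2$ and $q_l^2$ by $|z_l'|^2$. Consider

$$\begin{aligned}\dot z_k&=\tfrac12z_kg_k&&(k\le K_0),\\ \dot z_k&=\tfrac12\Lambda z_k(g_k-|z_k|^2)&&(K_0<k\le K),\\ \dot z_k'&=\Lambda(z_k^2-z_k')&&(k\le K).\end{aligned} \tag{15}$$

Where no $z_k$ vanishes, the phases $\arg z_k$ are constant. The variables $q_k=|z_k|^2$ and $\zeta_k=e^{-2\mathrm i\arg z_k}z_k'$ form a closed system, with $\dot\zeta_k=\Lambda(q_k-\zeta_k)$. Order its fast variables as

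$$\zeta_1,\dots,\zeta_{K_0},\ q_{K_0+1},\ \zeta_{K_0+1},\ \dots,\ q_K,\ \zeta_K .$$

On the graph where $\zeta_k=q_k$ for all $k$ and $q_k=g_k$ for $k>K_0$, their Jacobian is triangular with negative diagonal. The reduced field is our polynomial field. By P2, for large $\Lambda$ the system (15) has a normally hyperbolic manifold $N\times\mathbb T^K$ with time-one map within $\varepsilon/2$ of $X^1\times\mathrm{id}$. Fix such a $\Lambda$.

We will obtain (15) by averaging (13). Assign the frequency $10^k$ to $z_k$ and the frequency $2\cdot10^k$ to $z_k'$. Let $\Omega$ be the set of these $2K$ frequencies, and put $\pm\Omega=\Omega\cup(-\Omega)$. From now on index the variables by their frequencies, and put $z_{-\omega}=\bar z_\omega$.

*Step 3. The neuron types act independently.*

For a type in $F_X$ write $h_\omega=h(\mathrm i\omega)$. Consider three lists of functions of $(\tau,d)$:

$$\begin{aligned}&h_\omega^{-2}&&(\omega\in\Omega);\\ &h_\nu^{-2}h_{2\nu}^{-1}\ \text{ and }\ h_\nu^{-1}h_{-\nu}^{-1}h_{2\nu}^{-1}&&(\nu=10,10^2,\dots,10^K);\\ &h_\omega^{-2}h_\nu^{-1}h_{-\nu}^{-1}&&(\omega,\nu\in\Omega).\end{aligned} \tag{16}$$

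Regard each list as a complex vector that depends on the type. We claim that, for each list, the admissible types span the whole complex vector space over $\mathbb R$.

Otherwise the functions in that list and their conjugates satisfy a nontrivial linear relation on an open set of types. Conjugation changes the signs of the frequencies. The relation is rational in $(\tau,d)$, so it holds on $\mathbb C^2$. There the equations $h_\omega=0$, for $\omega\in\pm\Omega$, define pairwise nonparallel lines. No three of them meet. For $(s+\gamma)h(s)$ has degree at most two in $s$, and it is not the zero polynomial because $A\ne0$.

Now compare poles. In the first list each function has its own polar line.

In the second list only $h_\nu^{-2}h_{2\nu}^{-1}$ has a double pole on $h_\nu=0$, so its coefficient vanishes. Each remaining function is then the only one with a pole on its line $h_{2\nu}=0$.

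In the third list the terms with $\nu=|\omega|$ are removed by their triple poles. Next multiply by $h_\omega^2$ and restrict to the line $h_\omega=0$. This leaves a relation among the functions $1/(h_\nu h_{-\nu})$ with $\nu\ne|\omega|$. Their poles on that line are distinct, so all coefficients vanish.

This proves the claim. Fix a finite set $\mathcal T$ of admissible types that spans for all three lists. It still does so after a small perturbation.

*Step 4. Placing the eigenvalues.*

We construct a network with admissible types whose imaginary eigenvalues are exactly the numbers $\mathrm i\omega$ with $\omega\in\pm\Omega$, all simple. Its field $F_X$ will contain a small perturbation of $\mathcal T$.

For the moment, identify a function of $s$ with its vector of values on $\mathrm i\Omega$. Let $\mathcal C_X$ and $\mathcal C_Y$ be the convex hulls in $\mathbb C^\Omega$ of the admissible vectors $1/h$ and $1/\tilde h$. The values of $r$ are not real, so $\rho$ has no zero coordinate. We first find vectors with

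$$G\in\operatorname{int}\overline{\mathcal C_X},\qquad H\in\overline{\mathcal C_Y},\qquad \rho GH=1. \tag{17}$$

Suppose that $A<0$. We have

$$h_\omega=d-\frac{A\gamma}{\gamma^2+\omega^2}+\mathrm i\omega\Big(\tau+\frac{A}{\gamma^2+\omega^2}\Big).$$

For each $\omega\in\Omega$, some type makes $h_\omega$ vanish while the other coordinates of $h$ do not. Nearby admissible types make $1/h_\omega$ arbitrarily large, in a dense set of directions, while the other coordinates stay bounded. So $\mathcal C_X$ lies in no half-space and is all of $\mathbb C^\Omega$. Then (17) holds with $H$ given by any one admissible type.

Suppose that $A>B\ge0$. Put $w_0=-m_0/A$. Put $w_1=-m_0/B$ if $B>0$, and $w_1=2w_0$ if $B=0$. In both cases $w_0\ne w_1$. Let $w$ be a random variable with the arcsine distribution on the interval between them. Its Stieltjes transform satisfies

$$W=E\Big[\frac1{w-r}\Big],\qquad W^2=\frac1{(r-w_0)(r-w_1)}. \tag{18}$$

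Take $G=W/A$. Each vector $1/(Aw-Ar)$ is a limit of admissible vectors as $\tau\to0$. So their average $G$ lies in $\overline{\mathcal C_X}$.

If $G$ were not an interior point, it would lie on a supporting hyperplane. Then some function $\operatorname{Re}\sum_\omega c_\omega/[w-r(\mathrm i\omega)]$, with $c\ne0$, would be constant for $w$ in the interval. This is impossible because the poles $r(\pm\mathrm i\omega)$ are distinct.

If $B>0$, take $H=W/B$, which lies in $\overline{\mathcal C_Y}$ for the same reason. Here $\rho=AB(r-w_0)(r-w_1)$, so (18) gives (17).

If $B=0$, then $\rho=m_0A(r-w_0)$. Take

$$H=\frac{(r-w_1)W}{m_0}=E\Big[-\frac{w_1}{m_0w}+\frac{w-w_1}{m_0w^2}\cdot\frac1{s+\gamma-1/w}\Big].$$

Again $\rho GH=1$. In this case $\overline{\mathcal C_Y}$ is a convex cone that contains all real constants and all functions $1/(s+d)$. Also $(w-w_1)/m_0\ge0$, since $(w_0-w_1)/m_0=1/A$. So $H\in\overline{\mathcal C_Y}$. This proves (17) in every case of (12).

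Replace $H$ by a nearby finite average over admissible types, with repetitions allowed. This fixes the field $F_Y$. The new vector $1/(\rho H)$ is still interior to $\overline{\mathcal C_X}$, and hence to $\mathcal C_X$. An interior point of a convex hull can be represented with positive weight on any prescribed finite set of generators. So there is a function

$$G(s)=\sum_i\frac{e_i}{h_i(s)},\qquad e_i>0,\qquad \sum_ie_i=1, \tag{19}$$

for which $\Delta$ vanishes on $\pm\mathrm i\Omega$. We include in (19) the types of $\mathcal T$. We also include $2|\Omega|+3$ auxiliary admissible types, with distinct values $d_i$ and a common $\tau>|A|/\gamma^2$.

The auxiliary types remove unwanted zeros. For them $h_i=d_i+\chi$, where $\chi(s)=\tau s-Ar$. The function $\operatorname{Im}\chi(\mathrm i\omega)$ is odd and has positive derivative. By partial fractions, a change of their weights that keeps the total fixed can add to $G$ the function

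$$(c_0+c_1\chi)\,\frac{\prod_{\omega\in\pm\Omega}[\chi-\chi(\mathrm i\omega)]}{\prod_{\rm aux}(d_i+\chi)}$$

for any small real $c_0,c_1$. The wanted zeros of $\Delta$ are kept.

Consider any other real $\omega\ne0$. If $\rho H$ vanishes at $\mathrm i\omega$, then $\Delta=1$ there. Otherwise exactly one pair $(c_0,c_1)$ gives $\Delta(\mathrm i\omega)=0$, because $\chi(\mathrm i\omega)$ is not real. That pair depends smoothly on $\omega$, so all these pairs form a null set. A zero at $s=0$ excludes at most a line of pairs. A multiple zero in $\pm\mathrm i\Omega$ excludes finitely many pairs. Choose a small pair outside these sets.

Finally we make the weights rational. By the first list in (16), the map from the numbers $d_i$ to the values of $G$ on $\mathrm i\Omega$ is a submersion. So we can move the $e_i$ to nearby rational weights and restore those values by a small change of the $d_i$. No new imaginary zeros appear, since the old ones are simple and $\Delta\to1$ uniformly at infinity. Repeat each type in proportion to its weight. This defines the field $F_X$.

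*Step 5. Choosing the nonlinearities.*

The spectral projections of $\mathcal A$ are the residues of its resolvent. By (14), we can choose coordinates on the center space in which

$$\xi_i=\sum_{\omega\in\pm\Omega}\frac{z_\omega}{h_i(\mathrm i\omega)} .$$

In these coordinates the $z_\omega$ component of the projected nonlinearity is

$$\frac{\rho H}{n\Delta'}(\mathrm i\omega)\,\sum_i\frac{\phi_i(\xi_i)}{h_i(\mathrm i\omega)}. \tag{20}$$

The factor in front is not zero. Take $\phi_i(\xi)=\phi_{i1}\xi+\phi_{i2}\xi^2+\phi_{i3}\xi^3$, with real coefficients. Averaging keeps the monomials in (20) whose frequencies sum to $\omega$.

A sum of at most four elements of $\pm\Omega$ has the form $\sum n_k10^k$ with $|n_k|\le8$. It vanishes only if every $n_k$ does. So a vanishing sum of three terms has the form $\nu+\nu-2\nu$, and a vanishing sum of four terms consists of two cancelling pairs. The surviving monomials are therefore:

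- in degree one, $z_\omega$ in the equation for $z_\omega$;
- in degree two, $z_\nu^2$ in the equation for $z_{2\nu}$, and $z_{2\nu}\bar z_\nu$ in the equation for $z_\nu$, where $\nu=10^k$;
- in degree three, $z_\omega|z_\nu|^2$ in the equation for $z_\omega$, where $\nu\in\Omega$.

Up to fixed nonzero factors, the coefficients of degree $l$ are the entries of the $l$th list in (16), summed over the neurons with weights $\phi_{il}$. By Step 3 they can take arbitrary complex values. Choose them so that the averaged field is exactly (15).

Now divide all the $\phi_i$ by a large $T\in2\pi\mathbb N$ and apply P3. Then take $\delta$ small in Step 1 and apply P1. Q. E. D.

Forgetful laws thus obey a dichotomy. Either all their networks are globally stable, or their networks are universal. If $X$ is an Anosov flow and $\varepsilon$ is small, the time-$T$ map preserves an expanding cone field on the invariant manifold. So the network is chaotic there, and the chaos survives all $C^1$-small perturbations.

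The manifold may be of saddle type, and for some laws this cannot be avoided. Take $f=u-m$. The weights are positive on every compact invariant set. Where they are positive, the network is cooperative and irreducible. Hirsch's theorem [10] then sends almost every bounded trajectory in that region to the set of equilibria. Attracting chaos for this law needs some inhibition, which frozen synapses can supply.

## VI. The One-Synapse Theorem: Structurally Stable Chaos

We now allow frozen synapses but use only additive neurons. Fix a logistic signal function $S$ with any gain $c>0$. The circuit is

$$\begin{aligned}C_i\dot x_i&=-\frac{x_i}{R}+\sum_jm_{ij}S(y_j)+I_i,\\ C'\dot y_j&=-\frac{y_j}{R_j'}+\sum_im_{ij}S(x_i)+J_j,\\ \dot m_{11}&=f(S(x_1),S(y_1),m_{11}).\end{aligned} \tag{21}$$

All capacitances and resistances are positive. The inputs and all weights except $m_{11}$ are constant. If $m_{11}$ were frozen too, (21) would be a symmetric Hopfield circuit.

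**One-Synapse Theorem.** *Let $f$ be smooth and not sign-Hebbian. Let $\Phi$ be a smooth diffeomorphism of a closed manifold $N$, and let $\varepsilon>0$. Then some circuit (21) has a compact attracting normally hyperbolic manifold with a global cross-section $C^1$-diffeomorphic to $N$, whose return map is within $\varepsilon$ of $\Phi$ in the $C^1$ distance.*

**Proof.**

*Step 1. The synapse drives a suspension flow.*

Let $(u_*,v_*,m_*)$ be the cycle of Section III. Write its time variable as $\psi$ and its period as $\ell$, and put $\Pi=u_*v_*$. There is a smooth positive $\ell$-periodic function $g$ with

$$\int_0^\ell g=\int_0^\ell m_*\Pi',\qquad \int_0^\ell\Big[f_m(u_*,v_*,m_*)-\frac{m_*'\Pi'}{g}\Big]<0. \tag{22}$$

Indeed, $m_*'\Pi'>0$ on some short arc. Take a positive function that is at most $1$, equals $1$ off that arc, and is very small on a subarc. By (10), a positive multiple of it satisfies the first condition. The multiplier stays between two fixed positive constants. So $\int m_*'\Pi'/g$ can be made as large as we please.

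By the first condition, $V'=m_*\Pi'-g$ defines an $\ell$-periodic function $V$.

For a large integer $k$, let $M$ be the quotient of $N\times\mathbb R$ by $(z,\psi+k\ell)\sim(\Phi(z),\psi)$. The field $Z=\partial/\partial\psi$ on $M$ has return map $\Phi$. Give $M$ a Riemannian metric in which $Z$ is orthogonal to $\ker d\psi$ and $|Z|^2=g$. The vector dual to $d\psi$ is then $Z/g$. On $M\times\mathbb R$, with coordinates $(\zeta,m)$, consider

$$\dot\zeta=\operatorname{grad}(m\Pi-V)=\Big[1+\frac{(m-m_*)\Pi'}{g}\Big]Z,\qquad \dot m=f(u_*,v_*,m). \tag{23}$$

The graph $m=m_*(\psi)$ is invariant and carries the flow of $Z$. To first order, the deviation $e=m-m_*$ obeys $\dot e=(f_m-m_*'\Pi'/g)e$. By (22), it is multiplied by a fixed factor $\varrho<1$ in each time $\ell$.

In time $k\ell$ the normal direction thus contracts by $\varrho^k$. The motion on the graph over that time is $(z,\psi)\mapsto(\Phi(z),\psi)$, whose expansion and contraction rates do not depend on $k$. So the graph is normally hyperbolic and attracting for large $k$.

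*Step 2. Embedding in the cube of signals.*

Give the cube $(0,1)^n$ the metric

$$\Gamma=\sum_i\frac{C_i\,du_i^2}{c\,u_i(1-u_i)} .$$

Its $i$th factor is isometric to an interval of length $\pi\sqrt{C_i/c}$. Define two functions on $M$ by

$$u_1=u_*,\qquad S\big(D(u_2-\tfrac12)\big)=v_*,$$

where the constant $D$ is so large that $0<u_2<1$. Take $C_1$ and $C_2$ so small that the metric of $M$, minus the pullback of the first two terms of $\Gamma$, is positive definite.

By Nash's theorem [18], every closed smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Apply it to this difference metric, and call the space $\mathbb R^{n-2}$. For large $C_3,\dots,C_n$ the image fits in the remaining factors of the cube. So $M$ is isometrically embedded in $((0,1)^n,\Gamma)$.

On the cube put $\hat v=S(D(u_2-\frac12))$. Let $U$ be a smooth function that near $M$ equals a fixed extension of $V$ plus $\Lambda\operatorname{dist}(\cdot,M)^2$. Consider

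$$\dot u=\operatorname{grad}_\Gamma(mu_1\hat v-U),\qquad \dot m=f(u_1,\hat v,m). \tag{24}$$

The reduced field on $M\times\mathbb R$ is given by orthogonal projection, so it is (23). By P2, system (24) has the required attracting manifold for large $\Lambda$. Fix $\Lambda$. From now on work in a compact subcube whose interior contains the signals on this manifold, and with $m$ bounded.

*Step 3. Building the potential from neurons.*

Let $\Sigma$ be a primitive of $S$, and put $\Psi(u)=\sum_i\int_{1/2}^{u_i}S^{-1}$. For small $C'$ the variables $y_j$ in (21) are fast and stable. The reduced system has $y_j=R_j'(\sum_im_{ij}u_i+J_j)$ and

$$\dot u=\operatorname{grad}_\Gamma\Big[I\cdot u-\frac{\Psi(u)}R+\sum_j\frac{\Sigma(y_j)}{R_j'}\Big]. \tag{25}$$

By P1 and P2, it suffices to make this reduced system, with its learning equation, $C^1$-close to (24).

Give the first neuron of $F_Y$ the weights $m_{11}=m$ and $m_{21}=D/R_1'$, zero weights otherwise, and the input $J_1=-D/(2R_1')$. Then $y_1=R_1'mu_1+D(u_2-\frac12)$. So, in $C^2$,

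$$S(y_1)=\hat v+O(R_1'),\qquad \frac{\Sigma(y_1)}{R_1'}=\frac{\Sigma(D(u_2-\frac12))}{R_1'}+mu_1\hat v+O(R_1').$$

Fix a small $R_1'$. The other terms in the bracket of (25) must now approximate

$$-U-\Sigma\big(D(u_2-\tfrac12)\big)/R_1'$$

in $C^2$, up to a constant. It is enough to show that they can approximate any polynomial $Q$.

A *ridge function* is a function of one linear form. Every polynomial is a finite sum of ridge polynomials, so write $Q=\sum_lQ_l(w_l\cdot u)$. Then

$$Q+\frac\Psi R=\sum_l\big[Q_l(w_l\cdot u)+D_1(w_l\cdot u)^2\big]+\Big[D_2|u|^2-D_1\sum_l(w_l\cdot u)^2\Big]+\Big[\frac\Psi R-D_2|u|^2\Big].$$

Choose $D_1$ so that each term of the first sum is convex on the subcube. Choose $D_2$ so that the middle bracket is a sum of squares of linear forms. Choose $R$ so that the last bracket is a sum of convex functions of single coordinates. This is possible because $(S^{-1})'\ge4/c$. So $Q+\Psi/R$ is a finite sum of smooth convex ridge functions.

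A smooth convex function of $t$ on a compact interval has a nonnegative second derivative. This derivative is a uniform limit of positive combinations of translates of the kernels $\lambda S'(\lambda t)$, which form an approximate identity as $\lambda\to\infty$. Integrate twice. The function is then a $C^2$ limit of affine functions plus positive combinations of terms $\Sigma(\lambda(t-t_j))$.

When $t$ is a linear form in $u$, each such term, with its coefficient, equals $\Sigma(y_j)/R_j'$ for a neuron with suitable resistance, input, and frozen weights. The linear terms are absorbed in $I\cdot u$. This gives the approximation.

At each stage the flow on the attracting manifold changes by an arbitrarily small amount in $C^1$. So the cross-section $\psi=0$ persists, and its return map is within $\varepsilon$ of $\Phi$. Q. E. D.

**Structural Stability Corollary.** *Let $f$ be smooth and not sign-Hebbian. Every smooth, $C^1$-structurally stable diffeomorphism of a closed manifold is topologically conjugate to the return map of an attracting manifold of some circuit (21). This remains true after any sufficiently $C^1$-small perturbation of that circuit.*

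**Proof.** Choose $\varepsilon$ so that all diffeomorphisms within $2\varepsilon$ of the given one are conjugate to it. Apply the theorem and then P1. Q. E. D.

For example, take a hyperbolic automorphism of the two-torus and the competitive law. The result is a reciprocal circuit with constant inputs, logistic signals of any prescribed gain, and one competitive synapse. An open set of its states is drawn onto a chaotic attractor, and small component errors do not remove the chaos. If that one synapse obeys $v(uv-m)$ instead of $v(u-m)$, the same circuit is globally stable.
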